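# ON THE SECANT METHOD FOR NONSMOOTH EQUATIONS WITH NON-INJECTIVE POINT-BASED APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for the Secant method with nonlinear models that need not be one-to-one, open, or close to each other in the Lipschitz seminorm. We assume that the models satisfy the usual error bound and do not collapse connected sets, and that the first model is topologically essential near the first iterate. In infinite dimensions a set-contraction condition is added. Under an explicit criterion on the initial data, and with a rule for choosing among the zeros of each model, the method converges with R-order at least $(1+\sqrt5)/2$. The criterion is best possible for this class of models, and choosing the nearest zero instead can produce a cycle. For the one-to-one models considered by Argyros we recover his convergence theorem without one of its Lipschitz conditions, and we prove the uniqueness that he left open.

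*Mathematics Subject Classification:* 65H10, 65J15, 47H11, 49M15.

*Keywords:* Banach space, Secant method, point-based approximation, light operator, essential operator, semilocal convergence.

## 1. Introduction

The subject of this paper is the iterative solution of

$$F(x)=0, \tag{1.1}$$

where $X$ and $Y$ are Banach spaces, $D\subseteq X$ is closed, and $F\colon D\to Y$ is continuous but possibly nondifferentiable.

Robinson [15] proposed to replace the linearization of such an operator by a nonlinear model, called a point-based approximation (PBA). Argyros [2] adapted this idea to the Secant method. His models $A(u,v,\cdot)$ depend on two points, and the iteration is

$$A(x_{n-1},x_n,x_{n+1})=0\qquad(n\ge0). \tag{1.2}$$

His main result [2, Theorem 2] has three structural hypotheses. The error of a model at $w$ is at most $\ell\|w-u\|\,\|w-v\|$. The difference of two nearby models has a small Lipschitz constant. The first model is one-to-one, has an inverse with Lipschitz constant $1/d$, and covers a certain ball. With $\|x_0-x_{-1}\|\le q$ and $\|x_1-x_0\|\le r$, the convergence criterion is that of Potra [13], namely $\ell q+2\sqrt{\ell dr}\le d$. Equivalently,

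$$\sqrt{\ell(q+r)}+\sqrt{\ell r}\le\sqrt d. \tag{1.3}$$

The last two hypotheses exclude common nonsmooth equations. The second fails when the kinks of the models move with $u$ and $v$. The third fails when the model has a fold. Both happen for complementarity problems written as $\min\{x,P(x)\}=0$.

For invertible linear divided differences, (1.3) has been weakened by means of center-Lipschitz constants [1], [3]. For generalized equations there are Kantorovich-type theorems under metric regularity [6], which dispenses with injectivity but still excludes folds. Griewank et al. [12] construct piecewise linear secant models with moving kinks. They prove local convergence when the linearization at the solution is locally bijective, and Radons et al. [14] relax this to openness. Both papers take the zero of the model nearest to the current point.

Local results without metric regularity go back to Bonnans [4], but their neighborhood of convergence depends on the unknown solution. Recently Roubal [16] proved a semilocal theorem without metric regularity for a different iteration, the semismooth\* Newton method. For complementarity problems he verifies its hypotheses when the initial residual is below a threshold that depends, among other things, on the distances between distinct solutions.

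Here we remove both the Lipschitz closeness of the models and their injectivity. Instead we require that the models do not collapse connected sets, and that the first model is essential on a component of one of its sublevel sets. In $\mathbf R^\nu$, a nonzero degree suffices for the latter. In infinite dimensions we also need a set-contraction condition, which is automatic in the setting of [2]. The criterion becomes

$$\sqrt{\ell_0(q+r)}+\sqrt{(\ell_0+\ell)r}\le\sqrt d, \tag{1.4}$$

where $\ell_0\le\ell$ is the error constant of the first model. It involves no separation between solutions. Our results are as follows.

- Under these hypotheses, (1.2) with a suitable choice of zeros converges with R-order at least $(1+\sqrt5)/2$, even if equality holds in (1.4) (Theorem 2).
- For this class of models (1.4) is exact: whenever it fails, the method can break down (Theorem 3).
- Under the hypotheses of [2], even without its full Lipschitz condition, (1.3) suffices and the solution is unique. This answers the question in [2, Remark 3]. Condition (1.3) also suffices for open models in finite dimensions, under a corresponding non-collapsing bound (Theorem 4).

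If $\ell_0\le 9\ell/16$, then (1.3) implies (1.4). If $\ell_0=\ell$, then (1.4) is the more restrictive condition, and Theorem 3 shows that this cannot be avoided. To our knowledge, Theorem 2 is the first Kantorovich-type theorem for (1.2) that admits folds. Two examples close the paper.

## 2. Preliminary results

Open and closed balls are denoted by $U(x,\rho)$ and $\overline U(x,\rho)$.

**Definition 1.** An operator $A\colon D\times D\times D\to Y$ is a *weak PBA* for $F$ with constant $\ell>0$ if every *model* $A(u,v,\cdot)$ is continuous and

$$\|F(w)-A(u,v,w)\|\le\ell\|w-u\|\,\|w-v\|\qquad(u,v,w\in D). \tag{2.1}$$

In particular, $A(u,v,\cdot)$ agrees with $F$ at $u$ and $v$. The piecewise linear models of [12] are weak PBAs, by [12, Proposition 3.2]. A PBA in the sense of [2] must also satisfy, for all $u,v,x,y\in D$,

$$\operatorname{Lip}\big(A(u,v,\cdot)-A(x_0,x_0,\cdot)\big)\le\ell_0(\|u-x_0\|+\|v-x_0\|), \tag{2.2}$$

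$$\operatorname{Lip}\big(A(x,y,\cdot)-A(u,v,\cdot)\big)\le\ell(\|x-u\|+\|y-v\|). \tag{2.3}$$

We have corrected a misprint in (2.3), and we read the undefined constant $h_0$ in [2, Theorem 2] as $\ell$. Condition (2.3) is never used below, and (2.2) is used only where stated.

Write $A_n=A(x_{n-1},x_n,\cdot)$, and let $\|x_0-x_{-1}\|\le q$. If (2.2) holds, then

$$\operatorname{Lip}\big(A(u,v,\cdot)-A_0\big)\le\ell_0(q+\|u-x_0\|+\|v-x_0\|). \tag{2.4}$$

Applying this to the points $u$ and $v$ themselves gives

$$\|(F-A_0)(u)-(F-A_0)(v)\|\le\ell_0(q+\|u-x_0\|+\|v-x_0\|)\|u-v\|. \tag{2.5}$$

Since $F$ is continuous, (2.4) and (2.5) imply that the models are continuous. Thus every PBA for $F$ is a weak PBA.

**Definition 2.** For a continuous operator $G\colon D\to Y$ put

$$\delta(G,D)=\inf_{u\ne v}\frac{\|G(u)-G(v)\|}{\|u-v\|},\qquad
\lambda(G,D)=\inf_{K,\,x}\frac{\max_{z\in K}\|G(z)-G(x)\|}{\max_{z\in K}\|z-x\|}.$$

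The first infimum is over $u,v\in D$. The second is over all compact connected sets $K\subseteq D$ with more than one point, and all $x\in K$.

The modulus $\delta$ is the one used in [2] and [15]. The modulus $\lambda$ is a variant of the Lipschitz lightness of Cheeger and Kleiner [5]. It obeys the same perturbation estimate as $\delta$, but it can be positive in the presence of folds.

**Lemma 1.** *Let $G\colon D\to Y$ be continuous.*

(1) $\lambda(G,D)\ge\delta(G,D)$.

(2) *If $H$ is Lipschitzian on $D$ with constant $k$, then $\lambda(G+H,D)\ge\lambda(G,D)-k$.*

(3) *If $D=D_1\cup\dots\cup D_N$ and $\delta(G,D_i)\ge1/\beta_i>0$ for each $i$, then*

$$\lambda(G,D)\ge\Big(2\sum_{i=1}^N\beta_i-\min_i\beta_i\Big)^{-1}.$$

*Proof.* Part (1) is immediate, and (2) follows from the triangle inequality.

For (3), take $K$ and $x$ as in Definition 2, with $x\in D_j$. Put $\varepsilon=\max_K\|G-G(x)\|$ and $\psi(z)=\|z-x\|$. The set $\psi(K\cap D_j)$ lies in $[0,\beta_j\varepsilon]$, and for $i\ne j$ the set $\psi(K\cap D_i)$ lies in an interval of length $2\beta_i\varepsilon$. These sets cover $\psi(K)$, which equals $[0,\max_K\psi]$ because $K$ is connected. Hence $\max_K\psi\le(2\sum_i\beta_i-\beta_j)\varepsilon$. $\square$

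**Remark 1.** By (3), a continuous piecewise affine operator with finitely many nonsingular pieces has $\lambda>0$, whatever the signs of the determinants. For $G(x)=|x|$ on $[-1,1]$ we have $\delta=0$ and $\lambda\ge1/3$.

The next lemma replaces the error bound that a Lipschitzian inverse would provide.

**Lemma 2.** *Let $D_0$ be a closed ball, and let $G\colon D_0\to Y$ be continuous with $\lambda(G,D_0)\ge m>0$. Let $G(x)=0$ and $\varepsilon>0$.*

(1) *If $V\subseteq D_0$ is path-connected, $\|G\|<\varepsilon$ on $V$, and $x\in\overline V$, then $\overline V\subseteq\overline U(x,\varepsilon/m)$.*

(2) *Suppose $\overline U(x,\varepsilon/m)\subseteq D_0$, and let $V$ be the component of $\{w\in D_0:\|G(w)\|<\varepsilon\}$ containing $x$. Then $V$ is open in $X$, $V\subseteq U(x,\varepsilon/m)$, and $\|G\|=\varepsilon$ on $\partial V$.*

*Proof.* Join $y,z\in V$ by a path in $V$ and apply Definition 2 to its image. This gives

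$$m\|z-y\|<\varepsilon+\|G(y)\|.$$

Letting $y\to x$ proves (1).

In (2), the ball $D_0$ is locally path-connected, so $V$ is path-connected and open relative to $D_0$. The choice $y=x$ gives $V\subseteq U(x,\varepsilon/m)$. This set lies in the interior of $D_0$, so $V$ is open in $X$. A point of $\overline V$ at which $\|G\|<\varepsilon$ belongs to $V$. Hence $\|G\|=\varepsilon$ on $\partial V$. $\square$

We also need a notion of solvability that survives perturbation. We use the essential operators of Granas [11]; see also [10].

Let $\alpha$ be the Kuratowski measure of noncompactness [7, §7], with $\alpha=\infty$ on unbounded sets. A *$k$-set contraction* is a continuous operator $H$ with bounded range such that $\alpha(H(M))\le k\alpha(M)$ for all bounded subsets $M$ of its domain. An operator with Lipschitz constant $k$ on a bounded set is an example.

**Definition 3.** Fix a closed ball $D_0$, a continuous operator $A_0\colon D_0\to Y$, and $\kappa>0$ such that

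$$\alpha(A_0(M))\ge\kappa\,\alpha(M)\qquad(M\subseteq D_0). \tag{2.6}$$

An operator $G$ on a closed subset of $D_0$ is *admissible* if $G-A_0$ is a $k$-set contraction for some $k<\kappa$.

Let $\Omega\subseteq D_0$ be open in $X$. An admissible operator $G$ on $\overline\Omega$ is *essential* on $\Omega$ if it has no zero on $\partial\Omega$, and every admissible operator on $\overline\Omega$ that agrees with $G$ on $\partial\Omega$ has a zero in $\Omega$.

**Remark 2.** If $X=Y=\mathbf R^\nu$, then (2.6) is vacuous and all continuous operators are admissible. In this case $G$ is essential whenever $\deg(G,\Omega,0)\ne0$, because the Brouwer degree depends only on boundary values.

## 3. Convergence analysis

We use the following form of the topological transversality principle. The argument is standard [11], and we include it for completeness.

**Theorem 1.** *In the setting of Definition 3, let $G$ be essential on $\Omega$.*

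(1) *If $H$ is admissible on $\overline\Omega$ and $(1-s)G+sH$ has no zero on $\partial\Omega$ for $0\le s\le1$, then $H$ is essential on $\Omega$.*

(2) *If an open set $W\subseteq\Omega$ contains all zeros of $G$ in $\overline\Omega$, then $G$ is essential on some component of $W$.*

*Proof.* (1) Let $H'$ be admissible and equal to $H$ on $\partial\Omega$. The set

$$S=\{x\in\overline\Omega:(1-s)G(x)+sH'(x)=0\text{ for some }s\in[0,1]\}$$

is closed and disjoint from $\partial\Omega$. Choose a continuous $\mu\colon\overline\Omega\to[0,1]$ with $\mu=0$ on $\partial\Omega$ and $\mu=1$ on $S$, and put $G'=(1-\mu)G+\mu H'$.

The set $(G'-A_0)(M)$ lies in the convex hull of $(G-A_0)(M)\cup(H'-A_0)(M)$, so $G'$ is admissible. It agrees with $G$ on $\partial\Omega$ and therefore has a zero $x$. Then $x\in S$, so $\mu(x)=1$ and $H'(x)=0$.

(2) The zero set $Z$ of $G$ satisfies

$$\kappa\alpha(Z)\le\alpha(A_0(Z))=\alpha((G-A_0)(Z))\le k\alpha(Z)$$

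with $k<\kappa$. Hence $Z$ is compact and is covered by finitely many components $V_1,\dots,V_j$ of $W$. Their boundaries are disjoint from $W$, and so from $Z$.

Suppose that $G$ is essential on none of them. On each $\overline V_i$, replace $G$ by an admissible operator without zeros that has the same boundary values. The resulting operator on $\overline\Omega$ is continuous. It is admissible, since $\alpha$ of a finite union is the maximum of the individual values. It has no zeros and equals $G$ on $\partial\Omega$, which is a contradiction. $\square$

From now on, $A$ is a weak PBA for $F$ with constant $\ell$, and $x_{-1},x_0,x_1\in D$ satisfy

$$A_0(x_1)=0,\qquad\|x_0-x_{-1}\|\le q,\qquad\|x_1-x_0\|\le r,\qquad r>0. \tag{3.1}$$

The constant $\ell_0\in(0,\ell]$ is such that

$$\|F(w)-A_0(w)\|\le\ell_0\|w-x_0\|(\|w-x_0\|+q)\qquad(w\in D). \tag{3.2}$$

By (2.1), the choice $\ell_0=\ell$ is always possible. If (2.2) holds, then (2.5) shows that its constant $\ell_0$ will do.

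For $d>0$ consider the polynomial

$$p(s)=\ell_0s(s+q)+\ell s(s-r)-d(s-r)=(\ell_0+\ell)s^2-(d+\ell r-\ell_0q)s+dr.$$

Since $p(r)>0$, its real roots lie on one side of $r$. Their product is $dr/(\ell_0+\ell)$. Hence $p$ has a root in $(r,\infty)$ exactly when

$$(\ell_0+\ell)r<d\quad\text{and}\quad 2\sqrt{(\ell_0+\ell)dr}\le d+\ell r-\ell_0q.$$

Together these two inequalities are equivalent to (1.4). When they hold, we denote the smaller root by $t$. Then $t>r$ and $2(\ell_0+\ell)t\le d+\ell r-\ell_0q$, that is,

$$\ell(2t-r)\le d-\ell_0(q+2t). \tag{3.3}$$

Given $m\ge\ell(2t-r)$, define

$$\rho_0=t,\qquad\rho_1=t-r,\qquad\rho_{n+1}=\frac{\ell\rho_{n-1}\rho_n}{m-\ell\rho_n}\quad(n\ge1). \tag{3.4}$$

We can now state the main theorem. That components of sublevel sets with nonzero degree locate the zeros which survive perturbation is known from computational topology [8], [9]. We use such components to select the iterates.

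**Theorem 2.** *Let $A$ be a weak PBA for $F$, and let (3.1) and (3.2) hold. Assume:*

(a) *condition (1.4) holds, and $D_0=\overline U(x_0,t)\subseteq D$;*

(b) *$\lambda(A_0,D_0)\ge d$, and $\lambda(A(u,v,\cdot),D_0)\ge m$ for all $u,v\in D_0$, where $m\ge\ell(2t-r)$;*

(c) *for some $\kappa>0$, (2.6) holds and the operators $F$ and $A(u,v,\cdot)$, $u,v\in D_0$, are admissible on $D_0$ (this is automatic in finite dimensions);*

(d) *$A_0$ is essential on the component $\Omega_0$ of $\{w\in D_0:\|A_0(w)\|<d(t-r)\}$ that contains $x_1$.*

*For $n=1,2,\dots$, choose a component $\Omega_n$ of*

$$W_n=\{w\in\Omega_{n-1}:\|A_n(w)\|<m\rho_{n+1}\} \tag{3.5}$$

*on which $F$ is essential, and choose a zero $x_{n+1}$ of $A_n$ in $\overline\Omega_n$. Then the following hold.*

(1) *These choices are possible at every step.*

(2) *However they are made, the iterates $x_n$, $n\ge0$, remain in $D_0$ and converge to a solution $x^*$ of (1.1). Moreover,*

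$$\|x_n-x^*\|\le\rho_n\le t\Big(1-\frac rt\Big)^{\varphi_n}\qquad(n\ge0), \tag{3.6}$$

*where $\varphi_0=0$, $\varphi_1=1$ and $\varphi_{n+1}=\varphi_n+\varphi_{n-1}$.*

(3) *If $A_n$ has no zero on $\partial\Omega_{n-1}$, then $F$ is essential on a component of $W_n$ if and only if $A_n$ is. This is the case for every $n\ge1$ if the lower bounds for $\lambda$ in* (b) *are strict. The rule then involves only the models.*

*Proof.* We begin with the sequence (3.4). Suppose that $0<\rho_n\le\dots\le\rho_1<\rho_0$. Since $m\ge\ell(\rho_0+\rho_1)$, we have $m-\ell\rho_n\ge\ell\rho_0$, and therefore

$$0<\rho_{n+1}\le\frac{\rho_{n-1}\rho_n}{\rho_0}\le\rho_n.$$

By induction, $\{\rho_n\}$ is well defined and nonincreasing, and the second inequality in (3.6) holds.

Put $\eta_0=\ell_0t(t+q)$ and $\eta_n=\ell\rho_{n-1}\rho_n$ for $n\ge1$. From $p(t)=0$ and (3.4) we obtain

$$d\rho_1=\eta_0+\eta_1,\qquad m\rho_{n+1}=\eta_n+\eta_{n+1},\qquad0<\eta_{n+1}\le\eta_n\quad(n\ge1). \tag{3.7}$$

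We prove by induction on $n\ge0$ that $\Omega_n$ and $x_{n+1}$ exist, and that

(i) $\overline\Omega_n\subseteq\overline U(x_n,\rho_n)\cap\overline U(x_{n+1},\rho_{n+1})$;

(ii) $\|F\|\ge\eta_{n+1}$ on $\partial\Omega_n$;

(iii) $F$ is essential on $\Omega_n$.

Let $n=0$. We have $\overline U(x_1,\rho_1)\subseteq D_0$. By Lemma 2(2), $\Omega_0$ is open, (i) holds, and $\|A_0\|=\eta_0+\eta_1$ on $\partial\Omega_0$. By (3.2), $\|F-A_0\|\le\eta_0$ on $D_0$. Hence every convex combination of $A_0$ and $F$ has norm at least $\eta_1$ on $\partial\Omega_0$. This gives (ii), and (iii) follows from (d) and Theorem 1(1).

Now let $n\ge1$ and assume the assertions for $n-1$. The points $x_{n-1}$ and $x_n$ lie in $D_0$. By (2.1) and (i),

$$\|F-A_n\|\le\eta_n\quad\text{on }\overline\Omega_{n-1}. \tag{3.8}$$

By (ii), (3.7) and (3.8), the open set $W_n$ contains every zero of $F$ in $\overline\Omega_{n-1}$. Theorem 1(2) shows that $\Omega_n$ can be chosen.

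Let $V$ be any component of $W_n$, and put $H_s=(1-s)F+sA_n$. A point $w\in\partial V$ does not belong to $W_n$, so there are two possibilities.

- $w\in\partial\Omega_{n-1}$. Then $\|F(w)\|\ge\eta_n$, and (3.8) gives $\|H_s(w)\|\ge(1-s)\eta_n$ for $0\le s\le1$.
- $\|A_n(w)\|=\eta_n+\eta_{n+1}$. Then (3.8) gives $\|H_s(w)\|\ge\eta_{n+1}$ for $0\le s\le1$.

In both cases $\|F(w)\|\ge\eta_{n+1}$. This proves (ii), and (iii) holds by the choice of $\Omega_n$.

The same estimates show that $H_s(w)=0$ is possible only when $s=1$ and $w\in\partial\Omega_{n-1}$. By Theorem 1(1), we have the following alternative.

$(*)$ *Either $A_n$ has a zero on $\partial V\cap\partial\Omega_{n-1}$, or $A_n$ is essential on $V$ exactly when $F$ is.*

For $V=\Omega_n$, both cases yield a zero of $A_n$ in $\overline\Omega_n$. Let $x_{n+1}$ be any such zero. The set $\Omega_n$ is open and connected, hence path-connected. Lemma 2(1) gives $\overline\Omega_n\subseteq\overline U(x_{n+1},\rho_{n+1})$. Since also $\overline\Omega_n\subseteq\overline\Omega_{n-1}\subseteq\overline U(x_n,\rho_n)$, assertion (i) holds. This completes the induction and proves (1).

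For $j>n\ge0$ we have $x_j\in\overline\Omega_n$, so $\|x_j-x_n\|\le\rho_n$. Thus $\{x_n\}$ converges to a point $x^*\in D_0$ that satisfies (3.6). By (3.8), $\|F(x_{n+1})\|\le\eta_n\to0$, so $F(x^*)=0$. This proves (2).

The first assertion of (3) follows from $(*)$. If the bounds for $\lambda$ in (b) are strict, Lemma 2(1) gives $\overline\Omega_{n-1}\subseteq U(x_n,\rho_n)$. Then $\|F-A_n\|<\eta_n\le\|F\|$ on $\partial\Omega_{n-1}$, so $A_n$ has no zero there. $\square$

**Remark 3.** In $\mathbf R^\nu$, Theorem 1 remains true if "essential" is read as "of nonzero degree", by the homotopy invariance and additivity of the degree. The same reading is therefore valid throughout Theorem 2. In the situation of part (3), each step then consists in finding a component of $W_n$ on which the model has nonzero degree, and taking a zero of the model there. We make no claim about the cost of this computation.

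Under the center condition (2.2), hypotheses (b)–(d) reduce to conditions on the first model alone.

**Corollary 1.** *Let (2.1), (2.2), (3.1) and hypothesis* (a) *hold. Suppose that $\lambda(A_0,D_0)\ge d$, and that (2.6) and hypothesis* (d) *hold with $\kappa=d$. Then Theorem 2 applies with $m=d-\ell_0(q+2t)$.*

*These three assumptions on $A_0$ hold, in particular, if*

$$\delta(A_0,D)\ge d\quad\text{and}\quad\overline U(0,d(t-r))\subseteq A_0(D). \tag{3.9}$$

*Proof.* Put $k=\ell_0(q+2t)$. By (2.4) and (2.5), the operators $F-A_0$ and $A(u,v,\cdot)-A_0$, for $u,v\in D_0$, have Lipschitz constant $k$ on $D_0$. By (3.3), $d-k\ge\ell(2t-r)>0$. Hence (c) holds, and (b) follows from Lemma 1(2).

Now assume (3.9), and put $\varepsilon=d(t-r)$. The inverse $A_0^{-1}$ has Lipschitz constant $1/d$. This gives $\lambda(A_0,D_0)\ge d$ and (2.6) with $\kappa=d$. It also shows that $\Omega_0=A_0^{-1}(U(0,\varepsilon))$, and that $A_0^{-1}$ maps the sphere $\|y\|=\varepsilon$ into $\partial\Omega_0$.

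Let $H$ be admissible on $\overline\Omega_0$ and equal to $A_0$ on $\partial\Omega_0$. Define

$$T(y)=(A_0-H)(A_0^{-1}y)\quad(\|y\|<\varepsilon),\qquad T(y)=0\quad(\|y\|\ge\varepsilon).$$

Then $T$ is a set contraction with constant less than $1$, and it maps a sufficiently large closed ball into itself. By Darbo's theorem [7, §9], such an operator has a fixed point $y$. Necessarily $\|y\|<\varepsilon$, and then $H(A_0^{-1}y)=0$. Thus (d) holds. $\square$

Conditions (3.9) are hypotheses (a) and (c) of [2, Theorem 2], with $t$ as the radius. If $\ell_0\le9\ell/16$, the left side of (1.4) is at most

$$\tfrac34\sqrt{\ell(q+r)}+\tfrac54\sqrt{\ell r}\le\sqrt{\ell(q+r)}+\sqrt{\ell r}.$$

In this range, Corollary 1 therefore relaxes the numerical criterion of [2] as well as its structural hypotheses.

The next corollary allows both folds and moving kinks. The point $x_1$ is now part of the conclusion.

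**Corollary 2.** *Let $X=Y=\mathbf R^\nu$, let $A$ be a weak PBA satisfying (3.2), and let $\|x_0-x_{-1}\|\le q$. Suppose that each model is a continuous selection of $N$ affine operators whose matrices satisfy $\|M_i(u,v)^{-1}\|\le\beta_i$. Let*

$$0<d\le\Big(2\sum_i\beta_i-\min_i\beta_i\Big)^{-1},$$

*and let $r>0$ be such that hypothesis* (a) *holds. Assume that all zeros of $A_0$ in $D_0$ lie in $\overline U(x_0,r)$, and that $\deg(A_0,U(x_0,t),0)\ne0$. Then Theorem 2 applies, with $m=d$, for some zero $x_1$ of $A_0$.*

*Proof.* Hypothesis (b) follows from Lemma 1(3) and (3.3), and (c) is automatic. The operator $A_0$ has at most $N$ zeros in $D_0$. By Lemma 2(2), the components of $\{w\in D_0:\|A_0(w)\|<d(t-r)\}$ that contain them are open subsets of $U(x_0,t)$. By additivity of the degree, $A_0$ has nonzero degree on one of these components. Take $x_1$ in it. $\square$

We now show that (1.4) cannot be relaxed for any values of the parameters. This is so even if (b) holds with $m=d$ and (d) holds at every level.

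**Theorem 3.** *Let $0<\ell_0\le\ell$, $d>0$, $r>0$ and $q\ge0$ violate (1.4). Let $R>\max\{q,r\}$, $D=[-R,R]$, $x_{-1}=-q$, $x_0=0$ and $x_1=r$. Then there are a continuous $F\colon D\to\mathbf R$ and a weak PBA $A$ with constant $\ell$, satisfying (3.1) and (3.2), such that:*

(1) *$\lambda(A(u,v,\cdot),D)\ge d$ for all $u,v\in D$;*

(2) *for each $\varepsilon\in(0,d(R-r)]$, $A_0$ is essential on the component of $\{|A_0|<\varepsilon\}$ that contains $x_1$;*

(3) *$A(x_0,x_1,\cdot)$ has no zero in $D$, so that $x_2$ does not exist.*

*Proof.* Since (1.4) fails, $p>0$ on $[r,R]$. Choose $d''>d'>d$ such that

$$p(w)>(d''-d)(w-r)\qquad(r\le w\le R). \tag{3.10}$$

Put $L=4R(\ell_0+\ell)$. For $\beta>1$ let

$$S=\frac{2d'}{\beta-1}-L,\qquad\sigma=\frac{S(\beta-1)}{\beta^2}.$$

As $\beta\downarrow1$, we have $S\to\infty$ and $\sigma\to2d'$. Fix $\beta$ so close to $1$ that

$$S>0,\qquad\beta d'<d'',\qquad\frac2S+\frac1\sigma\le\frac1{2d}. \tag{3.11}$$

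Define $B(w)=(S+L)(r-w)$ for $w\le r$. For $j\in\mathbf Z$ put

$$B(r+\beta^j)=\begin{cases}-d''\beta^j,&j\text{ even},\\ d'\beta^j,&j\text{ odd},\end{cases}$$

and let $B$ be affine on each interval $I_j=[r+\beta^j,r+\beta^{j+1}]$. Then $B$ is continuous, all its slopes have absolute value at least $S+L$, and $B(w)\ge-d''(w-r)$ for $w\ge r$. Set

$$F(w)=B(w)+\ell_0|w|\,|w+q|,\qquad A(-q,0,w)=B(w),$$

$$A(u,v,w)=F(w)+\ell|w-u|\,|w-v|\quad\text{for }(u,v)\ne(-q,0).$$

Conditions (2.1), (3.1) and (3.2) are clear.

(1) Each model $H$ differs from $B$ by a function with Lipschitz constant $L$ on $D$. Hence its modulus $\delta$ is at least $S$ on $[-R,r]$ and on each $I_j\cap D$. Let $K=[r+a,r+b]\subseteq D$ with $a<b$, and let $\omega=\max_KH-\min_KH$. There are four cases.

- If $b\le0$, then $b-a\le\omega/S$.
- If $a\ge0$ and $K$ contains no $I_j$, then two adjacent intervals $I_j$ cover $K$, and $b-a\le2\omega/S$.
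- If $a\ge0$ and $j$ is the largest index with $I_j\subseteq K$, then $b<\beta^{j+2}$. Hence $\omega\ge S(\beta-1)\beta^j\ge\sigma b$.
- If $a<0<b$, the first and third cases give $b-a\le\omega/S+\omega/\sigma$.

By (3.11), $\omega\ge2d(b-a)$ in every case. For any $x\in K$ we get $\max_K|H-H(x)|\ge\omega/2\ge d(b-a)$, which proves (1).

(2) By Lemma 2(2), the component is an open interval with $|B|=\varepsilon$ at both ends. At the left end $B=\varepsilon$. Suppose that $B=\varepsilon$ also at the right end. This end lies in $I_j\cup I_{j+1}$ for some even $j$, so

$$\varepsilon\le d'\beta^{j+1}<d''\beta^j=|B(r+\beta^j)|.$$

This is impossible, because $r+\beta^j$ belongs to the closure of the component. Thus $B$ has opposite signs at the two ends, and it is essential.

(3) For $w<r$ we have $A(0,r,w)\ge B(w)>0$. For $w\ge r$, (3.10) gives $A(0,r,w)\ge p(w)-(d''-d)(w-r)>0$. $\square$

Theorem 3 concerns weak PBAs. We do not claim that (1.4) is optimal in the smaller class where (2.2) also holds.

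The last theorem shows that Potra's criterion (1.3) is recovered when the models do not fold. Under (1.3), the polynomial

$$f(s)=\ell s(s+q)-d(s-r)$$

has roots $r<c\le c'$, by the argument used for $p$. Define its Secant sequence by

$$t_{-1}=-q,\quad t_0=0,\quad t_{n+1}=t_n+\frac{f(t_n)}{d_n},\quad d_n=d-\ell(q+t_{n-1}+t_n)\qquad(n\ge0).$$

**Theorem 4.** *Let $A$ be a weak PBA for $F$, let (3.1) and (1.3) hold, and let $\overline U(x_0,c)\subseteq D$. Assume one of the following.*

(A) *Condition (2.2) holds with $\ell_0\le\ell$, $\delta(A_0,D)\ge d$, and $\overline U(0,d(c-r))\subseteq A_0(D)$.*

(B) *$X$ is finite-dimensional, and for all $u,v\in U(x_0,c)$ the model $A(u,v,\cdot)$ is an open mapping on $U(x_0,c)$ with*

$$\lambda\big(A(u,v,\cdot),\overline U(x_0,c)\big)\ge d-\ell(q+\|u-x_0\|+\|v-x_0\|).$$

*Then there is a sequence satisfying (1.2) that converges to a solution $x^*\in\overline U(x_0,c)$ of (1.1), with*

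$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x_n-x^*\|\le c-t_n\qquad(n\ge0). \tag{3.12}$$

*In case* (A), *the sequence is uniquely determined by (1.2), and $x^*$ is the only solution in $\overline U(x_0,c)\cup(D\cap U(x_0,c'))$.*

*Proof.* We follow the classical majorant argument. We have $t_1=r$, $d_n=\ell(c+c'-t_{n-1}-t_n)$, and

$$f(s)=d_n(t_{n+1}-s)+\ell(s-t_n)(s-t_{n-1}). \tag{3.13}$$

Taking $s=c$ shows inductively that $d_n>0$ and $t_n<t_{n+1}<c$ for $n\ge0$. Since $0<f(t_n)\le d(t_{n+1}-t_n)$, it follows that $t_n\to c$. Put $s_n=t_{n+1}-t_n$.

Let $n\ge1$, and suppose that the iterates up to $x_n$ exist, with $\|x_{j+1}-x_j\|\le s_j$ for $-1\le j<n$. Then $\|x_j-x_0\|\le t_j$ for $0\le j\le n$. By (2.1) and (3.13),

$$\|F(x_n)\|\le\ell(t_n-t_{n-1})(t_n-t_{n-2})=f(t_n)=d_ns_n. \tag{3.14}$$

We show that $A_n$ has a zero in $\overline U(x_n,s_n)$.

*Case* (A). By (2.4), the operator $E=A_n-A_0$ has Lipschitz constant $d-d_n\le\ell(q+t_n+c)$. By (2.5), $\|E(x_n)\|\le\ell t_n(t_n+q)$. For $w\in\overline U(x_n,s_n)$ it follows that

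$$\|E(w)\|\le\ell t_n(t_n+q)+\ell(q+t_n+c)(c-t_n)=\ell c(c+q)=d(c-r).$$

Thus $\Phi(w)=A_0^{-1}(-E(w))$ is defined on this ball and has Lipschitz constant $1-d_n/d<1$. It maps the ball into itself, because

$$d\|\Phi(w)-x_n\|\le\|E(w)+A_0(x_n)\|\le(d-d_n)s_n+\|F(x_n)\|\le ds_n.$$

Its fixed point is a zero of $A_n$. There is no other zero in $D$, since $\delta(A_n,D)\ge d_n$.

*Case* (B). Let $d_ns_n<\varepsilon\le d_n(c-t_n)$, and put $G=A_n-F(x_n)$. By Lemma 2(2), the component $V$ of $\{w\in\overline U(x_0,c):\|G(w)\|<\varepsilon\}$ containing $x_n$ is open and lies in $U(x_n,\varepsilon/d_n)$. Moreover, $G(V)=G(\overline V)\cap U(0,\varepsilon)$.

Since $G$ is open and $\overline V$ is compact, $G(V)$ is both open and closed in $U(0,\varepsilon)$. It therefore equals this ball, which contains $-F(x_n)$. Hence $A_n$ has a zero in $U(x_n,\varepsilon/d_n)$. Now let $\varepsilon\downarrow d_ns_n$ and use compactness.

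In both cases the induction continues. This gives convergence and (3.12), and (3.14) gives $F(x^*)=0$.

It remains to prove uniqueness in case (A). Let $z\in D$ be a solution. For $n\ge0$,

$$d_n\|z-x_{n+1}\|\le\|A_n(z)\|\le\ell\|z-x_n\|\,\|z-x_{n-1}\|.$$

By (3.13) with $s=c'$, the numbers $\theta_n=\|z-x_n\|/(c'-t_n)$ satisfy $\theta_{n+1}\le\theta_n\theta_{n-1}$.

If $\|z-x_0\|<c'$, then $\theta_{-1},\theta_0<1$, so $\theta_n\to0$. If $\|z-x_0\|\le c=c'$, then $\theta_n\le1$ for all $n$, while $c'-t_n\to0$. In either case $x_n\to z$, so $z=x^*$. $\square$

**Remark 4.** Case (A) contains the convergence assertion of [2, Theorem 2]. It uses neither (2.3), nor the convexity of $D$, nor hypothesis (f) of that theorem. It also shows that the solution is unique in $\overline U(x_0,c)$ without further assumptions, which was left open in [2, Remark 3]. The estimates (3.12) are the classical ones. They are equalities for $F=f$ with its secant lines as models.

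## 4. Numerical examples

**Example 1 (a complementarity problem with folds).** Let $X=Y=(\mathbf R^2,\|\cdot\|_\infty)$ and $a=1/128$. For any $b$ with $\|b\|\le a$, let $F(w)=\min\{w,P(w)\}$ componentwise, where

$$P_1(w)=w_1+2w_2+w_1^2-b_1,\qquad P_2(w)=2w_1+w_2+w_2^2-b_2.$$

Take $x_{-1}=(2a,2a)$, $x_0=(a,a)$ and $D=\overline U(x_0,2a)=[-a,3a]^2$. Replacing each square by its secant line gives the models

$$A(u,v,w)_i=\min\{w_i,\;P_i(w)-(w_i-u_i)(w_i-v_i)\}.$$

Conditions (2.1) and (3.2) hold with $\ell=\ell_0=1$. Condition (2.2) fails for every constant, because the kinks move with $(u,v)$ while the derivative jumps by at least $2$ across them.

Put $g_i=1+u_i+v_i\in[63/64,67/64]$. The four pieces of a model have the matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\2&g_2\end{pmatrix},\quad\begin{pmatrix}g_1&2\\0&1\end{pmatrix},\quad\begin{pmatrix}g_1&2\\2&g_2\end{pmatrix}.$$

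Their inverses have norms at most $1$, $64/21$, $64/21$ and $64/61$. Hence $2\sum_i\beta_i-\min_i\beta_i<15.3$, and we may take $d=m=1/16$. With $q=r=a$, condition (1.4) holds with equality, and $t=2a$.

The first model is $A_0(w)=\min\{w,Mw-b'\}$. Here $M$ has nonnegative entries and diagonal entries $1+3a$, and $b'_i=b_i+2a^2\le2a$. Consider the homotopy

$$\min\{w,\;(1-s)w+s(Mw-b')\},\qquad0\le s\le1.$$

At any of its zeros we have $w\ge0$, and $w_i>0$ forces $w_i\le sb_i'\le2a$. Thus all zeros lie in $[0,2a]^2=\overline U(x_0,r)$, and $\deg(A_0,U(x_0,t),0)=1$.

Corollary 2 applies. The bounds for $\lambda$ are strict, so the selection rule involves only the models. Formula (3.4) gives the following error bounds, rounded upward and valid for all $\|b\|\le a$.

| $n$ | bound for $\lVert x_n-x^*\rVert$ |
|---|---|
| 1 | 7.82E–03 |
| 2 | 2.24E–03 |
| 3 | 2.90E–04 |
| 4 | 1.04E–05 |
| 5 | 4.81E–08 |
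| 6 | 7.99E–12 |

For $b=0$ the only solution is $0$. The four smooth pieces of $F$ meet there, with Jacobian determinants $1,1,1,-3$. Hence $F$ is neither one-to-one nor open on any neighborhood of the solution, and it is not metrically regular there.

For $b=(\tau,\tau)$ with $0<\tau\le a$, there are three solutions within distance $\tau$ of the origin, one on each axis and one on the diagonal. They merge as $\tau\to0$, while the bounds in the table do not change.

**Example 2 (the nearest zero can be the wrong one).** Let $D=[-1/10,1/10]$, $0<r\le1/208$, $q=r$ and $h=r^2$. Let $F$ be the continuous piecewise affine function with nodes

$$(-h,2h^2),\quad(-h/2,h),\quad(0,h^2),\quad(h/2,h),\quad(h,2h^2),\quad(3h,2h),$$

and with slope $-1$ outside $[-h,3h]$. Its only zero is $5h$. Put

$$A(u,v,w)=F(w)-|w-u|\,|w-v|,\qquad x_{-1}=-h,\quad x_0=0,\quad x_1=h.$$

Then $\ell=\ell_0=1$. The slopes of the seven pieces of $F$ have absolute value at least $9/10$, and the subtracted term has Lipschitz constant at most $2/5$. So on each piece, every model is monotone in the same direction as $F$, with $\delta\ge1/2$. By Lemma 1(3) we may take $d=m=1/26$. Condition (1.4) holds, $r<t\le2r$, and $d(t-r)=2t^2>2h$.

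Let $\{u,v,z\}=\{-h,0,h\}$. The model $A(u,v,\cdot)$ has local minima at these three points. It is positive at $u$ and $v$, and it vanishes at $z$. Also $A(u,v,4h)\ge h-20h^2>0$. Hence $z$ is its only zero to the left of $4h$.

In particular, $0\le A_0\le2h$ on $[-h,3h]$, so $\Omega_0$ contains this interval. Since $A_0$ decreases on both outer pieces, it has opposite signs at the ends of $\Omega_0$. Thus all hypotheses of Theorem 2 hold, and the iterates selected by (3.5) converge to $5h$.

However, $|z-v|\le2h$, whereas any other zero of the model is more than $3h$ away from $v$. Taking the zero nearest to the current iterate therefore produces the cycle $-h,0,h,-h,0,h,\dots$. Since $q=r$ is arbitrarily small, with $d$ and $\ell$ fixed, no smallness condition on $q$ and $r$ makes the nearest-zero rule valid in the setting of Theorem 2.
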